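# The Resolution Limit of One-shot Distributed Clustered Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In one-shot clustered learning, each of $m$ users holds $n$ samples from one of $K$ distributions and uploads its local empirical risk minimizer. Known guarantees require the optimal models to be more than $n^{-1/2}$ apart. This paper determines what a server can learn from the same uploads without any separation. For every fixed $K$, we find the minimax mean-squared error (MSE) for learning the $K$ models and the smallest heterogeneity that can be detected. Both rates are sharp up to constants, for all sufficiently large $m$ and $n$. With many users the server sees polynomially below the scale $n^{-1/2}$. However, users beyond the first $n$ help only logarithmically, and eventually not at all. With unlimited users, the detection threshold is $n^{-2/3}$ for every $K$, while the MSE is $n^{-4/3}$ for $K=2$ and $n^{-1-1/(4K-6)}$ for $K\ge3$. These floors come from different systems whose uploads have exactly the same law.

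## 1 Introduction

Distributed clustered learning serves a heterogeneous population of users by training one model for each data distribution. The ODCL-$\mathcal C$ family of Armacki, Bajovic, Jakovetic and Kar [1] does this in a single round. Every user uploads its empirical risk minimizer (ERM), and the server clusters the uploads and averages each cluster. The guarantee requires $n/\log n\gtrsim D^{-2}$, where $D$ is the smallest distance between two population optima. Under this condition the uploads form $K$ separate clouds.

Many systems have a large number of users but few samples per user, so the clouds overlap. What can the server read from the local ERMs in that case, and how far can more users make up for fewer samples?

Since ERMs are asymptotically normal, one might expect that enough users resolve any $D>0$, as in a Gaussian mixture. One might also expect the only obstacle to be the $\mathcal O(1/n)$ bias of an ERM. Neither is true. A random user from two clusters at distance of order $n^{-2/3}$ can produce exactly the same upload law as a user from a single cluster. Table 1 expresses our results as sample requirements.

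**Table 1.** Samples per user at separation $D$, for fixed $K$ and clusters of comparable sizes. "Learn" means finding the models to within a small fraction of $D$. A tilde hides logarithms.

| Result | Task | $n\le m\le n^{\mathcal O(1)}$ | Unlimited $m$ |
|---|---|---|---|
| ODCL-$\mathcal C$ [1] | Learn and group users | $\tilde{\mathcal O}(D^{-2})$ | no gain from $m$ |
| Theorem 1, $K=2$ | Learn | $\tilde\Theta(D^{-12/7})$ | $\Theta(D^{-3/2})$ |
| Theorem 1, $K\ge3$ | Learn | $\tilde\Theta(D^{-\frac{8K-4}{4K-1}})$ | $\Theta(D^{-\frac{8K-12}{4K-5}})$ |
| Theorem 2 | Detect heterogeneity | $\tilde\Theta(D^{-\frac{4K}{2K+1}})$ | $\Theta(D^{-3/2})$ |

**Contributions.**

1) We give a server rule that uses the messages and loss assumptions of [1] but needs no separation. It learns the models and detects heterogeneity with polynomially fewer than $D^{-2}$ samples per user.

2) We prove matching lower bounds, including the logarithmic factors, against every function of the local ERMs.

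3) We show that every density close to a Gaussian in a third-derivative sense is, after scaling and clipping, exactly the law of a local ERM.

**Literature review.** The closest work falls into three groups.

*One-shot aggregation* for a single distribution is analyzed in [3,4,5], which quantify the bias of averaging. Liu and Ihler [6] bound the information lost by any combination of local maximum likelihood estimates in a known parametric family. Richer messages [7] and server-side information [8] can reduce the bias. These works do not consider overlapping clusters.

*Clustered learning* with local models as messages is studied in [1], and with iterative communication in [2]. Both analyses rely on separation to classify the users. We work in a regime where the uploads cannot be classified.

*Gaussian mixtures* supply the algebra behind our exponents. The first $4K-2$ moments determine a univariate $K$-component mixture [9,10]. Hardt and Price [11] obtain the optimal rate $m^{-1/12}$ for two components. Ho and Nguyen [12] obtain the exponents $1/8$ and $1/12$ for one and two superfluous components. Optimal rates under a common variance are given in [13,14], and our grouping of components by scale follows the idea of [13]. In these works the components are exactly Gaussian, and the error vanishes as $m\to\infty$. We need a quantitative form of the $4K-2$ bound and its tightness for all $K$. We know of no reference for these facts and prove them in Lemmas 3 and 7.

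**Paper organization.** Section 2 states the problem, Section 3 the method and Section 4 the guarantees. Section 5 concludes. The Appendix contains the proofs.

**Notation.** We write $\operatorname{dist}$ for the Hausdorff distance, $W_1$ for the Wasserstein distance, and $\phi,\Phi$ for the standard normal density and distribution function. Positive constants $c,C$ may change between lines. They depend on $d$, $K$ and the constants in the assumptions, but never on $m$ or $n$. Throughout, $m$ and $n$ exceed a constant of this kind.

## 2 Problem formulation and preliminaries

The parameter space $\Theta$ is the closed ball of radius $R$ about the origin of $\mathbb R^d$. User $i$ forms $f_i(\theta)=\frac1n\sum_{j=1}^n\ell(\theta;x_{ij})$ and uploads a minimizer $\hat\theta_i$ over $\Theta$. Fix $K\ge2$ and $w>0$.

**Assumption 1.** The users are partitioned into at most $K$ unknown clusters $C_k$, with $|C_k|\ge wm$. All samples are independent, and those of users in $C_k$ have law $\mathcal D_k$.

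Let $F_k(\theta)=\mathbb E_{X\sim\mathcal D_k}\ell(\theta;X)$, let $\theta_k^\star$ be its minimizer, and let $\Theta^\star=\{\theta_k^\star\}_k$.

**Assumption 2.** The loss is nonnegative, convex and $L$-smooth. Each $F_k$ is $\mu$-strongly convex, and $\|\theta_k^\star\|\le R-\rho$ for some $\rho\in(0,R)$. For all $x$ and $k$, we have $\|\nabla\ell(\theta_k^\star;x)\|\le N$, and $\nabla^2\ell(\cdot;x)$ is $H$-Lipschitz within distance $\rho$ of $\theta_k^\star$.

**Remark 1.** Assumption 2 collects Assumptions 2–6 of [1], with common constants. The gradient noise may be discrete or degenerate, and it may differ between clusters.

A *system* is a partition together with distributions satisfying these assumptions. A *server rule* is any measurable, possibly randomized, function of $\hat\theta_1,\dots,\hat\theta_m$. It may depend on the loss and on all the constants. The lower bounds also need the class of systems to be rich enough.

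**Assumption 3.** We have $\mu<L$, $H>0$, $N\ge N_0$ and $w\le w_K$. Here $N_0$ depends only on $\mu,L,H,R$, and $w_K>0$ depends only on $K$.

## 3 The transform-matching method

The server fits a mixture to the empirical transforms of the uploads, an idea that goes back at least to Quandt and Ramsey [15]. Its tolerance grows cubically with the argument, to allow for the non-Gaussian shape of an ERM. Put

$$\lambda=\log(e+m/n),\qquad \eta=m^{-1/2}+n^{-1/2},\qquad t_*=\max\{1,\;c_1\min(\sqrt\lambda,n^{1/6})\},$$

where $c_1>0$ is a small constant. Fix a set $\mathcal V$ of $K(d-1)+1$ unit vectors, any $d$ of which are linearly independent. For $v\in\mathcal V$, let

$$Y_{iv}=\sqrt n\langle v,\hat\theta_i\rangle,\qquad \hat M_v(\tau)=\frac1m\sum_i e^{\tau Y_{iv}}.$$

**Definition 1.** A *candidate* has at most $K$ components. Component $k$ has a weight $w_k\ge w$, a model $\theta_k\in\Theta$, and numbers $b_{kv}\in[0,N^2/(2\mu^2)]$ for $v\in\mathcal V$. The weights sum to one. We set

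$$a_{kv}=\sqrt n\langle v,\theta_k\rangle,\qquad M_v(\tau)=\sum_kw_ke^{a_{kv}\tau+b_{kv}\tau^2}.$$

**Definition 2.** The *misfit* of a candidate is the least $Z\ge1$ such that, for all $v\in\mathcal V$,

$$|\hat M_v(\mathrm i\xi)-M_v(\mathrm i\xi)|\le Z\eta\qquad(-1\le\xi\le1),\tag{1}$$

$$|\hat M_v(\tau)-M_v(\tau)|\le Z\eta(1+|\tau|^3)M_v(\tau)\qquad(-t_*\le\tau\le t_*),\tag{2}$$

$$W_1\Big(\tfrac1m\textstyle\sum_i\delta_{Y_{iv}},\ \sum_kw_k\delta_{a_{kv}}\Big)\le Z.\tag{3}$$

**Algorithm 1.**

1. Each user uploads $\hat\theta_i$.
2. To learn, the server picks a candidate whose misfit is within $1$ of the minimum, and broadcasts its set of models $\tilde\Theta$.
3. To test, the server declares the system homogeneous exactly when some one-component candidate has misfit at most a constant $Z_0$.

**Remark 2.** The misfit is continuous on a compact set of fixed dimension, so the choice in step 2 can be made measurably. The rule uses the constants in the assumptions, but not the loss itself.

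## 4 Theoretical guarantees

For an integer $r\ge4$, define

$$\delta_r=\Big(\frac1m+\frac1{n\lambda^{r-3}}\Big)^{1/(2r)}.$$

### 4.1 Main results

**Theorem 1.** *Let $q=\max\{3,4K-6\}$ and*

$$\mathcal R_K=\frac1n\Big(\frac1m+\frac1{n\lambda^{4K-5}}\Big)^{\frac1{4K-2}}+n^{-1-1/q}.$$

*(a) Under Assumptions 1 and 2, Algorithm 1 satisfies $\mathbb E\operatorname{dist}(\tilde\Theta,\Theta^\star)^2\le C\mathcal R_K$.*

*(b) Under Assumption 3, there is a loss for which every server rule has $\mathbb E\operatorname{dist}(\tilde\Theta,\Theta^\star)^2\ge c\mathcal R_K$ on some system. That system has $K$ optima at mutual distance at least $c\sqrt{\mathcal R_K}$.*

**Theorem 2.** *Let $\Delta_K=n^{-1/2}\delta_{2K}+n^{-2/3}$.*

*(a) Under Assumptions 1 and 2, Algorithm 1 declares every one-cluster system homogeneous with probability at least $0.9$. If two optima are at distance at least $C\Delta_K$, it does so with probability at most $0.1$.*

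*(b) Under Assumption 3, there is a loss for which every test errs with probability at least $0.4$, either on a one-cluster system or on a system with $K$ optima at mutual distance at least $c\Delta_K$.*

*Proof outline.* After scaling by $\sqrt n$, the log-moment-generating function of an ERM is quadratic up to an error $\mathcal O((1+|\tau|^3)/\sqrt n)$. Two mixtures at scale $\delta$ that share $r-1$ moments differ by about $(\delta\tau)^r$. The worst cases are $r=2K$ for detection and $r=4K-2$ for learning.

Since $r>3$, larger $\tau$ is more informative, and $m$ users give access to $\tau\lesssim\sqrt\lambda$. The gain ends at $\tau\asymp n^{1/6}$, where the error reaches order one. For learning with $K\ge3$ it ends earlier, because one noisy cluster can cover the tails of the other $K-1$.

For the lower bounds, we show that errors of the permitted size can be prescribed at will through the loss. The full proofs are in Appendices B and C.

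### 4.2 Comparison with ODCL-$\mathcal C$

**Remark 3.** The bound in Theorem 1(a) is $o(1/n)$ whenever $m,n\to\infty$, whatever the separation. Collaboration therefore improves on the local rate even where the guarantee of [1] does not apply.

**Remark 4.** Theorem 1 concerns the list of models. ODCL-$\mathcal C$ also tells each user which model is its own. When $D\ll n^{-1/2}$ this cannot in general be done from the uploads, since two clusters can have upload laws at total variation distance $\mathcal O(\sqrt nD)$.

**Remark 5.** For $K\ge3$, the MSE for $K$ clusters and unlimited users has the same order as the MSE for $K-1$ clusters and $m=n$. In this sense, all users beyond the first $n$ together pay for exactly one more cluster.

**Remark 6.** The rates are minimax over the loss class of [1], and the hard losses depend on $m$ and $n$. A particular loss may allow better rates. We do not optimize the dependence on $d$, $K$ and $w$, or the server's running time.

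## 5 Conclusion

Local ERMs reveal cluster structure well below the scale at which users can be grouped, but only down to a floor that no number of users removes. We determined this floor, and the full dependence on the number of users, for both learning and detection. The corresponding rates for smoother losses and for growing dimension remain open.

## A Outline

Appendix B proves the upper bounds and Appendix C the lower bounds. Besides standard tools, we use the following result of [9]: a nontrivial linear combination of $J$ univariate Gaussian densities with distinct variances has at most $2J-2$ zeros. Perturbing the variances shows that every combination of $J$ Gaussian densities has at most $2J-2$ sign changes.

## B Upper bounds

### B.1 Transforms of a local ERM

**Lemma 1.** *Let $i\in C_k$, $\|v\|=1$ and $X=\sqrt n\langle v,\hat\theta_i-\theta_k^\star\rangle$. There is $b\in[0,N^2/(2\mu^2)]$, depending only on $k$ and $v$, such that for real $|\xi|\le1$ and $|\tau|\le c\sqrt n$,*

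$$|\mathbb Ee^{\mathrm i\xi X}-e^{-b\xi^2}|\le\frac C{\sqrt n},\qquad|\log\mathbb Ee^{\tau X}-b\tau^2|\le\frac{C(1+|\tau|^3)}{\sqrt n}.$$

*Proof.* We linearize as in [3]. Put $g=\nabla f_i(\theta_k^\star)$ and $Q=\nabla^2F_k(\theta_k^\star)$. For $1\le u\le cn$, Hoeffding's inequality gives

$$\|g\|+\|\nabla^2f_i(\theta_k^\star)-Q\|\le C\sqrt{u/n}$$

with probability at least $1-Ce^{-u}$. On this event, $f_i$ is $\mu/2$-strongly convex on a ball of constant radius about $\theta_k^\star$. By convexity, $\|\hat\theta_i-\theta_k^\star\|\le4\|g\|/\mu$, so $\nabla f_i(\hat\theta_i)=0$. Taylor's formula then gives

$$\|\hat\theta_i-\theta_k^\star+Q^{-1}g\|\le Cu/n.$$

For $u>cn$ this holds surely, since the left side is bounded. Hence $X=Y+U$, where $Y=-\sqrt n\langle v,Q^{-1}g\rangle$ and $\mathbb Ee^{c\sqrt n|U|}\le2$.

The variable $Y$ is a normalized sum of centered IID terms bounded by $N/\mu$. Let $2b$ be its variance. Third-order expansion gives

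$$\mathbb Ee^{\mathrm i\xi Y}=e^{-b\xi^2}+\mathcal O(n^{-1/2}),\qquad\log\mathbb Ee^{\tau Y}=b\tau^2+\mathcal O(|\tau|^3/\sqrt n).$$

The first claim follows because $\mathbb E|U|\le C/\sqrt n$. For the second, take $\varepsilon=C(1+|\tau|)/\sqrt n\le1/2$, with $C$ so large that $\mathbb Ee^{|\tau U|/\varepsilon}\le2$. Hölder's inequality yields

$$\mathbb Ee^{\tau X}\le2^\varepsilon\big(\mathbb Ee^{\tau Y/(1-\varepsilon)}\big)^{1-\varepsilon},\qquad\mathbb Ee^{(1-\varepsilon)\tau Y}\le2^\varepsilon\big(\mathbb Ee^{\tau X}\big)^{1-\varepsilon}.$$

Taking logarithms completes the proof. ∎

The *true candidate* has weights $|C_k|/m$, models $\theta_k^\star$, and the numbers $b$ from Lemma 1.

**Lemma 2.** *For all sufficiently small $c_1$, the misfit $Z^\star$ of the true candidate satisfies $\mathbb E(Z^\star)^4\le C$, with $C$ independent of $c_1$.*

*Proof.* Fix $v$ and $k$, let $X_i$ be as in Lemma 1, and put

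$$A(\tau)=\frac1{|C_k|}\sum_{i\in C_k}\big(e^{\tau X_i}-\mathbb Ee^{\tau X_i}\big).$$

Since $A(0)=0$, we have $\sup_{|\tau|\le t_*}|A|\le\int_{-t_*}^{t_*}|A'|$. Lemma 1 gives $\|X_ie^{\tau X_i}\|_{L^4}\le Ce^{Ct_*^2}$ on this interval. By independence, for small $c_1$,

$$\Big\|\sup_{|\tau|\le t_*}|A|\Big\|_{L^4}\le Cm^{-1/2}e^{Ct_*^2}\le Cm^{-1/2}(e+m/n)^{1/2}\le C\eta.$$

As $t_*^3\le\sqrt n$, Lemma 1 also gives $|\mathbb Ee^{\tau X_i}-e^{b\tau^2}|\le C\eta(1+|\tau|^3)e^{b\tau^2}$. Multiply both bounds by $w_ke^{a_{kv}\tau}$, use $e^{b\tau^2}\ge1$, and sum over $k$. This controls (2).

The same argument on the imaginary segment controls (1). The left side of (3) is at most $m^{-1}\sum_i|X_i|$, which has a bounded fourth moment. ∎

### B.2 Stability of exponential sums

A *node* is a pair $p=(a,b)\in\mathbb R^2$, and $E_p(\tau)=e^{a\tau+b\tau^2}$. The distance between nodes is $|a-a'|+|b-b'|^{1/2}$. Replacing $\tau$ by $t\tau$ multiplies all distances by $t$.

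A *$J$-term sum* is $g=\sum_{j=1}^J\beta_jE_{p_j}$, with real coefficients and possibly repeated nodes. It is a *mixture* if the coefficients are positive and sum to one. We write $g_S$ for the sum over $j\in S$, and

$$\|g\|=\max_{-1\le\xi\le1}|g(\mathrm i\xi)|,\qquad[g]_J=\max_{0\le j\le2J-2}|g^{(j)}(0)|.$$

A set $S$ is *$\varepsilon$-isolated* if its nodes are at distance at least $\varepsilon$ from all the other nodes.

**Lemma 3.** *Let $g$ be a $J$-term sum with all $|b_j|\le B$. The following hold with constants depending on $J$ and $B$.*

*(a) If all $|a_j|\le B$, then $|g|\le C_{\mathcal K}[g]_J$ on each compact $\mathcal K\subset\mathbb C$. Moreover, $[g]_J$, $\|g\|$ and $\max_{[-1,1]}|g|$ are comparable.*

*(b) If $S$ is $1/J$-isolated, then $\|g_S\|\le C\|g\|$.*

*(c) If $S$ is $\varepsilon$-isolated, with $0<\varepsilon\le1$, then $|g_S(0)|\le C\varepsilon^{-(2J-2)}\|g\|$.*

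*Proof.* The second assertion of (a) follows from the first, by Montel's theorem and the identity theorem. We prove the rest by induction on $J$. The case $J=1$ is clear.

*Step 1: collapsing nodes.* Suppose that (a) holds for $I$-term sums whose nodes have diameter one. Let $h$ be an $I$-term sum with a node at the origin and diameter $\varrho\in(0,1]$. Apply (a) and Cauchy's estimate to $h(\tau/\varrho)$. This bounds the $j$th Taylor coefficient of $h$ by

$$C\varrho^{\,j-(2I-2)}[h]_I.$$

Thus $[h]_I=0$ forces $h=0$. Also, any sequence with $[h]_I=1$ and $\varrho\to0$ has a subsequence converging locally uniformly to a nonzero polynomial. Both conclusions are trivial when $\varrho=0$.

*Step 2: parts (a) and (b).* Suppose that one of them fails along a sequence of sums. Pass to a subsequence on which all $b_j$ converge and all differences $a_j-a_l$ converge in $[-\infty,\infty]$. Group together the indices whose nodes have distance tending to zero.

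Assume first that there are at least two groups. This is always so when (b) fails. Write $g=\sum_\Gamma E_{p_\Gamma}h_\Gamma$, where $p_\Gamma$ is a node of the group $\Gamma$, and normalize so that $\max_\Gamma[h_\Gamma]_{|\Gamma|}=1$. By induction and Step 1, we may assume that the $h_\Gamma$ converge to polynomials $Q_\Gamma$, not all zero.

Functions $E_p$ with distinct nodes are linearly independent over the polynomials, as their growth for $\tau\to+\infty$ shows. Groups whose $a$-coordinates diverge from each other become orthogonal in $L^2(\mathrm i[-1,1])$, by the Riemann–Lebesgue lemma. Hence $\liminf\|g\|>0$. A $1/J$-isolated set is a union of groups, so $\|g_S\|$ stays bounded. This proves (b).

If (a) fails, the nodes are bounded, and $g$ converges locally uniformly to a nonzero function $g_\infty=\sum Q_\Gamma E_{p_\Gamma}$ with $[g_\infty]_J=0$. Multiplying by $e^{(B+1)\tau^2}$, we may assume that all $b_j\ge1$. Then $g(\tau)=\int e^{\tau s}f(s)\,ds$, where $f$ is a combination of $J$ Gaussian densities.

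By Appendix A, there is a polynomial $P$ of degree at most $2J-2$, with coefficient vector of norm one, such that $Pf\ge0$. Therefore, for real $\xi$,

$$|P(\partial)g(\mathrm i\xi)|\le P(\partial)g(0)\to0.$$

A subsequential limit $P_\infty\ne0$ then satisfies $P_\infty(\partial)g_\infty=0$. But $g_\infty$ is the transform of a nonzero real-analytic function $f_\infty$, a sum of polynomials times Gaussians. We obtain $P_\infty f_\infty=0$, a contradiction.

In particular, (a) holds for $J$-term sums of diameter one. Step 1 with $I=J$, applied to $g/E_{p_1}$, now excludes the case of a single group.

*Step 3: part (c).* Let $\varrho$ be the diameter of the nodes. If $\varrho<\varepsilon$, then $S$ is empty or contains every index, and the claim is clear.

If $\varrho\ge1$, the graph joining nodes at distance less than $1/J$ is disconnected. Split the indices into two nonempty $1/J$-isolated parts. Apply (b), and then the induction hypothesis in each part.

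If $\varepsilon\le\varrho<1$, put $\tilde g(\tau)=(g/E_{p_1})(\tau/\varrho)$. Part (a) gives $\|\tilde g\|\le C\varrho^{-(2J-2)}\|g\|$. Apply the previous case to $\tilde g$, in which $S$ is $\varepsilon/\varrho$-isolated. ∎

**Lemma 4.** *Let $G_0,G_1$ be mixtures with at most $K$ terms each, coefficients at least $w$, and all $|b_j|\le B$. Let $g=G_0-G_1$. Let $h$ be the Hausdorff distance between their sets of $a$-coordinates, and $\varepsilon=\min\{1,h\}$.*

*(a) We have $\varepsilon^{4K-2}\le C\|g\|$. If $G_1$ has one term, then $\varepsilon^{2K}\le C\|g\|$.*

*(b) If the nodes of $g$ have diameter at least one, then $\varepsilon^{4K-6}\le C\|g\|$. If in addition $G_1$ has one term, then $\|g\|\ge c$.*

*Proof.* Let $J$ be the total number of terms. Some node $p$ is at distance at least $\varepsilon$ from all nodes of the opposite sign. For $\varepsilon>0$, let $S$ be its component in the graph joining nodes at distance less than $\varepsilon/J$. All terms of $S$ have the same sign, so $|g_S(0)|\ge w$. Lemma 3(c) gives $\varepsilon^{2J-2}\le C\|g\|$, which proves (a).

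For (b), split the indices into two nonempty $1/J$-isolated parts. If one part has terms of only one sign, Lemma 3(b) gives $w\le C\|g\|$. This must happen when $G_1$ has one term. Otherwise both parts have at most $2K-2$ terms. Apply the preceding argument to the part containing $p$, and then Lemma 3(b). ∎

### B.3 Proof of Theorems 1(a) and 2(a)

Consider two candidates with misfit at most $Z$. Fix $v\in\mathcal V$. Let $M_0,M_1$ be their transforms, $\varrho$ the diameter of all their nodes, and $h$ the Hausdorff distance between their $a$-coordinates.

Suppose that $1\le t\le t_*$ and $t\varrho\le1$. Choose any node $p$ and put $g(\tau)=((M_0-M_1)/E_p)(t\tau)$. Both $M_0/E_p$ and $M_1/E_p$ are bounded by $e^2$ on $[-t,t]$. So (2) and Lemma 3(a) give

$$\|g\|\le CZ\eta t^3.\tag{4}$$

The definition of $t_*$ also gives, for $r\ge4$,

$$t_*^{-1}(\eta t_*^3)^{1/r}\le C(\delta_r+n^{-1/6}).\tag{5}$$

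We distinguish three cases.

1. *$\varrho\le1/t_*$.* Take $t=t_*$. Since $th\le1$, Lemma 4(a), (4) and (5) give $h\le CZ(\delta_{4K-2}+n^{-1/6})$.
2. *$1/t_*<\varrho\le1$.* Take $t=1/\varrho$. Lemma 4(b) and (4) give $(th)^q\le CZ\eta t^3$. As $q\ge3$ and $t\ge1$, we get $h\le C(Z\eta)^{1/q}$.
3. *$\varrho>1$.* By (1), $\|M_0-M_1\|\le2Z\eta$, so Lemma 4(b) gives $\min\{1,h\}^q\le CZ\eta$. By (3), $h\le2Z/w$. Hence $h\le CZ^2\eta^{1/q}$.

Since $3\le q\le4K-2$, in every case

$$h\le CZ^2\big(\delta_{4K-2}+n^{-1/(2q)}\big).$$

For any nonzero $u\in\mathbb R^d$, at most $d-1$ vectors $v\in\mathcal V$ satisfy $|\langle v,u\rangle|<c\|u\|$. So for any $K$ vectors, some $v\in\mathcal V$ preserves all their lengths up to a constant. Apply this to the differences between one model of a candidate and all models of the other. It follows that the two model sets are at Hausdorff distance at most $Cn^{-1/2}\max_vh$.

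Now compare the output with the true candidate, taking $Z=Z^\star+1$. Squaring and using Lemma 2 proves Theorem 1(a).

For Theorem 2(a), choose $Z_0$ so that $\mathbb P(Z^\star\le Z_0)\ge0.9$ for every system. This settles the one-cluster case. Next, suppose that both the true candidate and a one-component candidate have misfit at most $Z_0$.

If $t_*>1$, then $m\ge n$ and $\eta t_*^3\le2c_1^3$. Otherwise $\eta t_*^3=\eta$. Thus $Z_0\eta t_*^3$ is as small as we wish when $c_1$ is small and $m,n$ are large. The last assertion of Lemma 4(b) then excludes cases 2 and 3. In case 1, the exponent $2K$ in Lemma 4(a) gives $h\le C(\delta_{2K}+n^{-1/6})$. All the true optima are therefore within $C\Delta_K$ of a single point, which proves the claim. ∎

## C Lower bounds

### C.1 Prescribing the law of a local ERM

Fix a large absolute constant $B_0$, and then a small $\epsilon>0$. Call a probability density $\pi$ on $\mathbb R$ *nearly Gaussian* if, on $I=[-\epsilon\sqrt n,\epsilon\sqrt n]$, the function $V=-\log\pi$ is $C^3$ and

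$$|V'(0)|\le\epsilon,\qquad|V''(0)-1|\le\epsilon,\qquad\sup_I|V'''|\le\frac{B_0}{\sqrt n},\qquad\int_{I^c}\pi\le e^{-\epsilon^2n/4}.$$

**Lemma 5.** *Let $T$ be the increasing map that carries $\phi$ to a nearly Gaussian density $\pi$. Then $|T(0)|\le1$, and for $|s|\le\epsilon\sqrt n/4$,*

$$|T'(s)-1|\le C\epsilon,\qquad|T''(s)|\le C/\sqrt n,$$

*where $C$ depends only on $B_0$.*

*Proof.* We use Caffarelli's maximum principle [16] and apply it once more to the next derivative. Related estimates appear in [17].

Extend $V$ from $I$ to a $C^3$ function on $\mathbb R$ with $|V'''|\le B_0/\sqrt n$ and $V'''=0$ outside $2I$. Then $|V''-1|\le(2B_0+1)\epsilon$ everywhere. Let $U$ be the increasing map from $\phi$ to $\tilde\pi\propto e^{-V}$, and put $y=(\log U')'$. Differentiating $\log U'=V(U)-s^2/2+\text{const}$ gives

$$y=V'(U)U'-s,\qquad y'=V''(U)U'^2+(y+s)y-1,$$

$$y''-(2y+s)y'=\big(1+2V''(U)U'^2\big)y+V'''(U)U'^3.\tag{6}$$

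The tails of $\tilde\pi$ are exactly Gaussian. So, for large $s$, we have $1-\Phi(s)=\kappa(1-\Phi(S))$, where $\kappa$ is a constant and $S$ is an affine function of $U$. Mills' ratio gives $S=s+\mathcal O(1/s)$ and $S'=1+\mathcal O(s^{-2})$. Hence $y=SS'-s\to0$ and $V''(U)U'^2\to1$. The same holds at $-\infty$.

At an interior maximum of $U'$ we have $y=0$ and $y'\le0$, so $V''(U)U'^2\le1$. The reverse inequality holds at a minimum. Thus $|U'-1|\le C\epsilon$ everywhere. At a positive maximum or negative minimum of $y$, equation (6) gives $|y|\le|V'''(U)|U'^3$. Thus $|U''|\le C/\sqrt n$ everywhere. The formula for $y(0)$ gives $|V'(U(0))|\le C/\sqrt n$, and so $|U(0)|\le1/2$.

It remains to undo the extension. On $I$ the densities $\pi$ and $\tilde\pi$ are proportional, and each has mass at most $e^{-\epsilon^2n/4}$ outside $I$. On the stated range we therefore have $T=U\circ S_1$, where

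$$S_1=\Phi^{-1}(\kappa_1\Phi+\kappa_2),\qquad|\kappa_1-1|+|\kappa_2|\le Ce^{-\epsilon^2n/4}.$$

On a unit neighborhood of that range, $\phi\ge e^{-\epsilon^2n/16}$. So $S_1-s$ is exponentially small in $n$. The identities $S_1'=\kappa_1\phi(s)/\phi(S_1)$ and $S_1''=S_1'(S_1S_1'-s)$ show the same for $S_1'-1$ and $S_1''$. ∎

**Lemma 6.** *Under Assumption 3, there is a constant $\sigma_0$ with the following property. For every nearly Gaussian $\pi$ and $\sigma\in\{\sigma_0,2\sigma_0\}$, there are a loss and a distribution satisfying Assumption 2 whose ERM has the law of*

$$\big(\operatorname{clip}_{[-R,R]}(\sigma s/\sqrt n),0,\dots,0\big),\qquad s\sim\pi.$$

*The population optimum is $(\sigma\operatorname{median}(\pi)/\sqrt n,0,\dots,0)$.*

*Proof.* Let $z_1,\dots,z_n$ be uniform on $[-\sqrt3,\sqrt3]$, and let $p_n$ be the density of $W=n^{-1/2}\sum_jz_j$. We first check that $p_n$ is nearly Gaussian.

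Given $|s|\le\sqrt n$, tilt the uniform law exponentially so that its mean is $s/\sqrt n$. This changes $\log p_n$ by an affine function. The tilted laws form a compact family, with variances bounded below and characteristic functions bounded by $C/|\xi|$.

For $|\xi|\le c\sqrt n$, the characteristic function of the standardized tilted sum differs from $e^{-\xi^2/2}$ by at most $C|\xi|^3e^{-\xi^2/3}/\sqrt n$ [18, Ch. V, Lemma 1]. The integral of its modulus against $1+|\xi|^3$ over the remaining range is exponentially small. By Fourier inversion, the standardized density is within $C/\sqrt n$ of $\phi$ in $C^3$.

Since $(\log\phi)'''=0$, evaluating at the mean gives $|(\log p_n)'''(s)|\le B_0/\sqrt n$ for an absolute $B_0$. At the origin, $(\log p_n)'=0$ and $(\log p_n)''=-1+\mathcal O(n^{-1/2})$. The tail condition follows from $\mathbb Ee^{\tau z_1}\le e^{\tau^2/2}$.

Let $\psi$ be the increasing map from $\pi$ to $p_n$. Two applications of Lemma 5 give $|\psi'-1|\le C\epsilon$ and $|\psi''|\le C/\sqrt n$ for $|s|\le\epsilon\sqrt n/8$. For $\sigma\ge8R/\epsilon$, define $F$ on $[-R,R]$ by $F'(u)=\sigma n^{-1/2}\psi(\sqrt nu/\sigma)$, and set

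$$\ell(\theta;z)=\frac{\mu+L}2\Big(F(\theta_1)-\sigma z\theta_1+\frac12\sum_{j\ge2}\theta_j^2\Big)+\text{const}.$$

Here $\theta_j$ denotes a coordinate, and the constant makes the loss nonnegative. We have $|F''-1|\le C\epsilon$ and $|F'''|\le C/\sigma$. The gradient of the loss is bounded on $\Theta$, uniformly in $n$. Choosing $\epsilon$, then $\sigma_0$, then $N_0$ gives the bounds of Assumption 2 on all of $\Theta$.

For $u\in[-R,R)$, the first coordinate of the ERM is at most $u$ exactly when $W\le\psi(\sqrt nu/\sigma)$. This identifies its law. The optimum corresponds to the zero of $\psi$, which is the median of $\pi$. It has norm at most $\sigma/\sqrt n\le R-\rho$. ∎

Finitely many such populations can share one loss. Take the data point to be $(j,z)$, where $j$ indexes the population and selects the function $F$ and the scale $\sigma$.

### C.2 Mixtures that agree to high order

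Let $\mathrm{He}_j$ be the probabilists' Hermite polynomials. The $K$-point Gauss–Hermite rule has distinct points $a_k$ and positive weights $w_k$, and it is exact through degree $2K-1$. Thus

$$\sum_{k=1}^Kw_kE_{(a_k,-1/2)}(\tau)=1+\mathcal O(\tau^{2K}).\tag{7}$$

**Lemma 7.** *For each $K\ge2$, there are $K$-term mixtures with $G_0-G_1=\mathcal O(\tau^{4K-2})$. In each mixture the $a$-coordinates are distinct and nonzero, and the two sets of $a$-coordinates differ.*

*Proof.* Describe a $J$-term sum by its parameters $\omega\in\mathbb R^{3J}$, and let $A_j(\omega)$ be its Taylor coefficients. Call the sum *extremal* if its nodes are distinct, its coefficients are nonzero, and the map $(A_0,\dots,A_{2J-3})$ vanishes at $\omega$ with surjective differential. The two-term sum $1-e^{\tau^2}$ is extremal.

Let $\omega_0$ be extremal and put $r=2J-2$. By Lemma 3(a), $A_r(\omega_0)\ne0$. Add the term $\beta u^rE_{(a/u,-1/(2u^2))}$, with $u>0$ small. Its $j$th Taylor coefficient is $\beta u^{r-j}h_j(a)$, where $h_j=\mathrm{He}_j/j!$. The new sum vanishes through order $r+1$ exactly when

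$$A_j(\omega)+\beta u^{r-j}h_j(a)=0\quad(0\le j\le r),\qquad uA_{r+1}(\omega)+\beta h_{r+1}(a)=0.$$

At $u=0$ these equations are solved by $\omega_0$, any zero $a_0$ of $h_{r+1}$, and $\beta_0=-A_r(\omega_0)/h_r(a_0)$. Here $h_r(a_0)=h_{r+1}'(a_0)\ne0$, since the zeros are simple.

The differential in $(\omega,\beta,a)$ is block triangular. Its diagonal blocks are the surjective differential of $(A_0,\dots,A_{r-1})$ and the nonzero numbers $h_r(a_0)$ and $\beta_0h_r(a_0)$. The implicit function theorem therefore gives an extremal $(J+1)$-term sum for all small $u>0$.

For $J=2$, take $a_0=\sqrt3$. For $J\ge3$, the two largest zeros of $h_{r+1}$ are positive, and $h_r$ has opposite signs at them. So the sign of each term after the third can be chosen freely, and we can reach $2K$ terms with $K$ of each sign.

Each added $a$-coordinate is far from all earlier ones, and the first two terms have opposite signs. Separate the positive and negative terms, and divide by their common total weight. Finally, translate all $a$-coordinates so that none is zero. ∎

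### C.3 Proof of Theorems 1(b) and 2(b)

Let $G_0,G_1$ be fixed mixtures with $G_0-G_1=\mathcal O(\tau^r)$, where $r\ge4$. Write $G_0=\sum w_kE_{(a_k,b_k)}$. For small $\delta>0$, let $\phi_k$ be the density of $\mathcal N(\delta a_k,1+2\delta^2b_k)$, and let $\nu_0=\sum w_k\phi_k$. Define $\nu_1$ from $G_1$ in the same way.

Their Fourier transforms differ by $e^{-\xi^2/2}(G_0-G_1)(\mathrm i\delta\xi)$. Hence $\nu_0-\nu_1$ vanishes to order $r$ at $\delta=0$. Taylor's formula in $\delta$ and the Gaussian form of the components give, for $0\le j\le3$,

$$|(\nu_0-\nu_1)^{(j)}(s)|\le C\delta^re^{-s^2/3},\qquad ce^{-5s^2/9}\le\nu_0(s),\nu_1(s)\le Ce^{-s^2/3}.\tag{8}$$

*Step 1: two systems.* For now, assign users to clusters independently, according to the mixture weights. System 1 realizes the Gaussian components of $\nu_1$ by Lemma 6, with $\sigma=\sigma_0$.

For system 0, put $\gamma=\log(\nu_1/\nu_0)$, choose a smooth $\chi:\mathbb R\to[0,1]$, and let $\tilde\nu=\nu_0e^{\chi\gamma}$. After normalization, $\tilde\nu$ is a mixture of the densities $\pi_k\propto\phi_ke^{\chi\gamma}$. System 0 will realize these densities.

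The function $\tilde\nu$ lies between $\nu_0$ and $\nu_1$, so (8) gives

$$\int\phi_k|e^{\chi\gamma}-1|\le\frac1{w_k}\int|\nu_1-\nu_0|\le C\delta^r.$$

The new weights are thus $w_k+\mathcal O(\delta^r)$, and the median of $\pi_k$ is $\delta a_k+\mathcal O(\delta^r)$. Also $\pi_k\le Ce^{-s^2/3}$, which gives the required tail bound.

Let $\mathsf h$ be the $L^2$ distance between the square roots of $\nu_1$ and of the normalized $\tilde\nu$. Normalization at most doubles this distance, so

$$\mathsf h^2\le4\int_{\chi\ne1}\frac{(\nu_0-\nu_1)^2}{\nu_0}\le C\delta^{2r}\int_{\chi\ne1}e^{-s^2/9}\,ds.\tag{9}$$

The laws of the $m$ uploads in the two systems are within $\sqrt m\,\mathsf h$ in total variation.

*Step 2: three choices of scale.* Let $c_2$ be a small constant. In each case below we check that the $\pi_k$ are nearly Gaussian and that $\sqrt m\,\mathsf h\le0.1$. Since $\log(\phi_k/\phi)$ is a quadratic with coefficients $\mathcal O(\delta)$, only the derivatives of $\chi\gamma$ need attention.

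(i) Take $\delta=c_2m^{-1/(2r)}$ and $\chi=0$. The components are Gaussian, and (9) suffices.

(ii) Suppose that $\lambda\le n^{1/3}$. Take $\delta=c_2(n\lambda^{r-3})^{-1/(2r)}$ and $t=3\sqrt\lambda$, so that $\delta t\le3c_2$. Let $\chi$ equal one on $[-t,t]$, vanish outside $[-2t,2t]$, and satisfy $|\chi^{(j)}|\le Ct^{-j}$ for $j\le3$. Then (9) gives

$$m\mathsf h^2\le Cm\delta^{2r}e^{-\lambda}\le Cc_2^{2r}.$$

For complex $|s|\le3t$ and $|\delta|\le c/t$, the ratios $\nu_0/\phi$ and $\nu_1/\phi$ are analytic and within $1/2$ of one. So $\gamma$ is analytic and bounded there, and it vanishes to order $r$ at $\delta=0$. The Schwarz lemma in $\delta$ and Cauchy's estimates in $s$ yield

$$|(\chi\gamma)^{(j)}|\le C(\delta t)^rt^{-j}\qquad(j\le3).$$

This is at most $\epsilon/2$ for $j=1,2$, and at most $Cc_2^r/\sqrt n$ for $j=3$.

(iii) Suppose that each of $G_0,G_1$ has either a common $b$-coordinate or only two terms. Take $\delta=c_2n^{-1/6}$ and $\chi=1$. Then $\mathsf h=0$, and $\gamma'(0),\gamma''(0)=\mathcal O(\delta)$. It suffices to show that $|(\log\nu_j)'''|\le C\delta^3$ on $\mathbb R$.

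With a common variance, this derivative is the third cumulant of a variable bounded by $C\delta$. With two terms, $\log\nu_j$ is a quadratic plus $\log(1+e^{Q(\delta s)})$, where $Q$ is a quadratic with bounded coefficients. Then $Q'^2\le C(1+|Q|)$, and the third derivative is at most

$$C\delta^3e^{-|Q|}\big(|Q'|^3+|Q'Q''|\big)\le C\delta^3.$$

*Step 3: a noisy cluster that hides the others.* Let $K\ge3$. Take $G_0,G_1$ from Lemma 7 with $K-1$ terms, so that $r=4K-6$, and put $\delta=c_2n^{-1/(2r)}$. Define

$$\pi(s)=\phi(s)+2(\nu_1-\nu_0)(2s).$$

By (8), $\pi/\phi=1+\mathcal O(\delta^r)$ in $C^3(\mathbb R)$. Hence $\pi$ is a nearly Gaussian density, with median $\mathcal O(\delta^r)$.

In system $j$, give total weight $1/2$ to the components of $\nu_j$, realized with $\sigma=\sigma_0$. Give the other half to one cluster realized with $\sigma=2\sigma_0$. This cluster has density $\pi$ in system 0 and $\phi$ in system 1. Since

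$$\pi(s)+2\nu_0(2s)=\phi(s)+2\nu_1(2s),$$

the two systems have identical upload laws.

*Step 4: conclusion.* In all the constructions, the weights are bounded below in terms of $K$. Let $w_K$ be half this bound. Then the random partition satisfies Assumption 1 with probability at least $0.99$. After conditioning on this event, the two upload laws are within $0.12$ in total variation. Any test between the systems therefore errs with probability at least $0.44$ for one of them, and hence for some fixed admissible partition.

For Theorem 2(b), take $G_0=1$, take $G_1$ from (7), and let $r=2K$. Use the largest available scale among (i)–(iii). When $\lambda>n^{1/3}$, the scale in (iii) exceeds the expression in (ii). So in all cases $\delta\ge c(\delta_{2K}+n^{-1/6})$. System 0 has one cluster, and system 1 has $K$ optima at mutual distance at least $c\delta/\sqrt n\ge c\Delta_K$.

For Theorem 1(b), use Lemma 7 with $r=4K-2$ in (i) and (ii). Also use (iii) if $K=2$, and Step 3 if $K\ge3$. The largest available scale satisfies

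$$\delta\ge c\big(\delta_{4K-2}+n^{-1/(2q)}\big).$$

By Lemma 7, the optima within each system are at least $c\delta/\sqrt n$ apart, and the two sets of optima are at Hausdorff distance at least $c\delta/\sqrt n$. An estimate with error less than half that distance would identify the system. Every server rule therefore has MSE at least $c\delta^2/n\ge c\mathcal R_K$ on one of the systems. ∎
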